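# Online Learning of Policy Classes: A Polynomial Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of deterministic policies can be learned from polynomially many episodes in an unknown Markov decision process, without a simulator. The question was raised by Jia et al. (2023). The answer involves the Natarajan dimension, the spanning capacity, and a new scale-sensitive parameter, the *isolation number*. In the realizable setting, we prove that each of the three gives a lower bound for every class. The main construction uses censoring that depends on the optimal policy but looks independent of it within an episode. In the agnostic setting, we give an algorithm that estimates how often the feedback on each policy is censored and fills in the missing rewards optimistically. Its cost is polynomial in the same three parameters. Consequently, realizable learning, agnostic learning and uniform policy evaluation are polynomially solvable for exactly the same classes. We also show that no parameter independent of the accuracy characterizes the sample complexity up to a fixed polynomial.

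## 1. Introduction

We consider a learner who is given a class of policies and interacts, one episode at a time, with an unknown Markov decision process (MDP). She must find a policy nearly as good as the best one in the class. She has no model of the dynamics or of the values, and she cannot reset the system to a state of her choice.

This scenario arises whenever experience cannot be replayed. A clinic comparing treatment protocols cannot return a patient to an earlier condition, and a dialog system cannot try a second answer at the same point of a conversation. In both cases, most states are never seen twice.

With a simulator, the problem is well understood. Jia et al. (2023) showed that its sample complexity is governed by the *spanning capacity* of the class. They also showed that this parameter does not give a polynomial bound online, and asked for a complexity measure that does so for every class, with a matching lower bound. The problem is restated by Li (2025, Section 5.4). More recently, Li et al. (2026) determined the order of the logarithm of the sample complexity for the *hardest* class of a given size and capacity. Such bounds do not decide whether a given class is learnable. For horizon $H$, some classes of capacity $O(H)$ are polynomially learnable and others are not.

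This paper gives a necessary and sufficient condition, valid for every class of deterministic policies.

One ingredient of our algorithm comes from the analysis of online learning with abstention by Cortes et al. (2018). There, the set of experts whose losses are observed depends on the same input as the losses, which biases the natural estimates. Their algorithm, UCB-GT, estimates the probability that one expert censors the feedback on another. It shares observations when this probability is small and treats censored rounds optimistically. Policy learning has the same structure: an episode of one policy is also an episode of another exactly when the two agree on the states visited. The censoring in our lower bound resembles this bias, and we adapt the remedy for our upper bound.

Our contributions are the following. In Section 2, we define the isolation number. In Section 3, we show that a large isolation number makes any class hard to learn, even if it contains an optimal policy. In Section 4, we give an algorithm that evaluates all policies of the class, at a cost that depends neither on the number of states nor on the number of policies. In Section 5, we derive the characterization and show that it must depend on a scale. Appendix A discusses related work, and all proofs are in Appendices B to D.

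## 2. Learning Problem

The state space is a finite disjoint union of nonempty layers $S=S_1\cup\dots\cup S_H$, and the action set $A$ is finite. An MDP has an initial distribution on $S_1$, transitions from each layer to the next, and nonnegative rewards whose sum is at most $1$ along every possible trajectory. We write $V^\pi$ for the expected total reward of a policy $\pi$, and $\mu^\pi(s)$ for the probability that it visits $s$.

The learner knows $S$, $A$ and a nonempty class $\Pi\subseteq A^S$. She may run, and output, arbitrary randomized history-dependent policies. We consider the least number of episodes needed to solve each of three tasks with probability at least $3/4$.

- $N_{\rm real}(\varepsilon)$: output $\hat\pi$ with $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$, in every MDP where a member of $\Pi$ has the largest value among all policies.
- $N_{\rm agn}(\varepsilon)$: do the same in every MDP.
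- $N_{\rm eval}(\varepsilon)$: in every MDP, estimate $V^\pi$ within $\varepsilon$ for all $\pi\in\Pi$ simultaneously.

Selecting the policy with the best estimate shows that
$$N_{\rm real}(2\varepsilon)\le N_{\rm agn}(2\varepsilon)\le N_{\rm eval}(\varepsilon).\tag{1}$$

Two of our parameters are known. The *Natarajan dimension* $d$ is the largest number of states $s_i$ in a single layer for which there are actions $a_i^0\ne a_i^1$ such that $\Pi$ realizes all $2^d$ choices between them. The *spanning capacity* $C$ is the largest number of state-action pairs of one layer that the policies of $\Pi$ reach in an MDP with deterministic initial state and transitions. The set $A(s)=\{\pi(s):\pi\in\Pi\}$ has at most $C$ elements, since an MDP can send every policy to $s$.

The third parameter needs some terminology. A *window* is an interval of layers $[g,k]$. A *segment* on it is a sequence $\sigma=(s_g,a_g,\dots,s_k,a_k)$ with $s_h\in S_h$. We let $\Pi[\sigma]$ be the set of $\pi\in\Pi$ with $\pi(s_h)=a_h$ for all $h\in[g,k]$.

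A *corridor* on $[g,k]$ consists of a set of states $X\subseteq S_g\cup\dots\cup S_k$, a root in $X\cap S_g$, and a partial map from $(X\cap S_h)\times A$ to $X\cap S_{h+1}$ for each $g\le h<k$. The pairs on which these maps are defined are the *edges*. A policy *crosses* the corridor if, started at the root, it follows edges all the way to layer $k$. It then traces a segment $\sigma$. Given a distribution $\rho$ on $\Pi$, the corridor *$n$-isolates* the policy if the policy crosses it and $\rho(\Pi[\sigma])\le 1/n$.

**Definition 1.** For $\eta\in(0,1]$, the *isolation number* $I(\eta)$ is the largest $n$ for which there exist a distribution $\rho$ on $\Pi$ and $n$ corridors on a common window, with pairwise disjoint state sets, such that
$$\Pr_{\pi\sim\rho,\ j\sim{\rm Unif}[n]}\big[\text{corridor $j$ $n$-isolates }\pi\big]\ge\eta .$$

We have $1\le I(\eta)\le|S|$, and the definition involves only the class. A large isolation number means that policies take paths that are hard to guess, in more places than the learner can revisit.

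As an example, suppose there are $K_0$ core policies and, for each $\pi\in\Pi$, a set of $D_0$ states, such that every segment consistent with $\pi$ and avoiding these states is consistent with a core policy. This holds for the *sunflower* classes of Jia et al. (2023). The $D_0$ states meet at most $D_0$ corridors, and each corridor has at most $K_0$ core paths. Hence $I(\eta)\le(K_0+D_0)/\eta$.

## 3. Realizable setting

We begin with the two known parameters, for which the arguments are standard.

**Proposition 1.** *For every class and every $\varepsilon\le1/4$, we have $C\le2(N_{\rm real}(\varepsilon)+1)$ and $d\le 8N_{\rm real}(\varepsilon)$.*

The main result of this section is that the isolation number is also an obstruction for every class.

**Theorem 1.** *For every class and every $\varepsilon\le 1/(4H)$,*
$$N_{\rm real}(\varepsilon)+1\ \ge\ \sqrt{\varepsilon\, I(4H\varepsilon)/2}.$$

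The natural plan is to draw a hidden policy $\pi^*$, send the learner to a random corridor, and reward her if she traces the path of $\pi^*$. However, rewards must be Markov. A learner who leaves the path and later rejoins it cannot be told apart from one who never left. We could cut the edges that rejoin the path by diverting them to a sink, but the cuts would reveal the path. The construction of Jia et al. (2023) stores the missing bit in pairs of interchangeable states. An arbitrary class need not have such pairs.

Instead, we hide the cuts among others that exactly cancel their visible effect. Fix a corridor and, for each $g<h\le k$, any set $E_h$ of edges into layer $h$. Given a *label* $b\in\{g,\dots,k\}$, an edge $e$ into layer $h$ is *cut* if
$$\big(h>b\ \text{ and }\ e\in E_h\big)\qquad\text{or}\qquad\big(h=b\ \text{ and }\ e\notin E_h\big).\tag{2}$$

**Lemma 1.** *Every path from the root to layer $h$ is free of cuts for exactly $k-h+1$ labels.*

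The label $b=g$ cuts precisely the edges in the sets $E_h$. Yet, under a uniformly random label, the layer at which a walk is cut has the same law for all walks and all sets $E_h$. The censoring therefore enforces the hidden path with probability at least $1/H$, while a single visit reveals nothing about that path.

All the hard instances of this section have deterministic rewards and at most one random step.

## 4. Agnostic setting

We now show that there is no other obstruction, even for the task of evaluating all policies in an arbitrary MDP.

### 4.1 Bias problem

Suppose we run $\pi'$ and average the returns of those episodes that are also consistent with $\pi$. This estimates the return of $\pi$ conditioned on agreement, which can be far from $V^\pi$. It is the bias identified by Cortes et al. (2018). As in their work, it can be controlled when censoring has small probability.

For whole episodes, this probability is usually close to one. If each layer has one state, for instance, two distinct policies never share an episode, although the problem is easy. We therefore apply the idea to pieces of episodes.

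### 4.2 Anchors and excursions

Fix a nonempty list $\pi_1,\dots,\pi_t\in\Pi$ and a set $U$ of reachable states, called *anchors*. A *starting point* $z$ is either the beginning of the episode, written $\circ$, or a pair $(u,a)$ with $u\in U$ and $a\in A(u)$. The *excursion* from $z$ is the triple $(\sigma,v,R)$, where:

- $\sigma$ is the maximal, possibly empty, segment of non-anchor states following $z$;
- $v\in U\cup\{\mathrm{end}\}$ is the next anchor, or the end of the episode;
- $R\in[0,1]$ is the reward collected at $z$ and along $\sigma$.

The *owner* $o(\sigma)$ is the least $i\le t$ with $\pi_i\in\Pi[\sigma]$. The empty segment is consistent with every policy and has owner $1$. An excursion without an owner is *censored*. For $\pi\in\Pi$, define
$$
\begin{aligned}
p_\pi(z,u)&=\sum_{i\le t}\Pr_{z,\pi_i}\big[o(\sigma)=i,\ \pi\in\Pi[\sigma],\ v=u\big],\\
r_\pi(z)&=\sum_{i\le t}\mathbb E_{z,\pi_i}\big[R\,1_{o(\sigma)=i,\ \pi\in\Pi[\sigma]}\big],
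\end{aligned}\tag{3}
$$
where $u\in U\cup\{\mathrm{end}\}$ and the subscripts mean that $\pi_i$ is run after $z$.

An excursion consistent with both $\pi$ and $\pi_i$ is equally likely under the two policies. Thus $p_\pi(z,u)$ is the probability, under $\pi$, of an uncensored excursion from $z$ to $u$. Likewise, $r_\pi(z)$ is the expected reward of the excursion, counted only when it is uncensored. Both quantities can be estimated by running the listed policies.

Identify an anchor $u$ with the starting point $(u,\pi(u))$, and set
$$W_\pi(z)=r_\pi(z)+\sum_u p_\pi(z,u)W_\pi(u),\qquad Q_\pi(z)=\sum_u p_\pi(z,u)Q_\pi(u),\tag{4}$$
with $W_\pi(\mathrm{end})=0$ and $Q_\pi(\mathrm{end})=1$. By the Markov property, $W_\pi(\circ)$ is the expected reward of $\pi$ before its first censored excursion. The probability that it has such an excursion is $c(\pi)=1-Q_\pi(\circ)$. Crediting a censored episode with an additional reward of $1$ gives an optimistic value with controlled bias:
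$$V^\pi\ \le\ W_\pi(\circ)+c(\pi)\ \le\ V^\pi+c(\pi).\tag{5}$$

### 4.3 Length of the list

The algorithm repeatedly adds to the list a policy that is often censored, and makes anchors of the states which that policy often visits. The next lemma shows that this process ends quickly. For $\varepsilon\in(0,1]$, let
$$\eta=\frac{\varepsilon}{32\,CH^2},\qquad n=I(\eta)+1,\qquad K=\Big\lceil \frac{1024\,nCH^4}{\varepsilon^2}\Big\rceil.\tag{6}$$

**Lemma 2.** *Fix an MDP, policies $\pi_1,\dots,\pi_K\in\Pi$, and anchor sets $U_1\subseteq\dots\subseteq U_{K-1}$ such that $U_t$ contains every $s$ with $\mu^{\pi_t}(s)\ge2/K$. Let $c_t$ be the censoring probability defined by $\pi_1,\dots,\pi_t$ and $U_t$. Then $c_{t-1}(\pi_t)<\varepsilon/4$ for some $2\le t\le K$.*

The proof turns a list violating the conclusion into $n$ disjoint corridors that isolate its members.

### 4.4 The algorithm

Let $\alpha=\varepsilon/(48HK)$ and $G(m)=(mC^2)^{dH}2^{K^3}(Hm+1)$. Given $\delta\le1/4$, let $M$ be the least positive integer with
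$$8\,G(M)\,e^{-M\alpha^2/32}\le\delta/(3K^5).\tag{7}$$

**Algorithm 1.** Start with any $\pi_1\in\Pi$ and $U=\emptyset$. For $t=1,\dots,K$:

1. Run $\pi_t$ for $M$ episodes. Add to $U$ every new state visited at least $M/K$ times, and call $\pi_t$ its *guide*.
2. For each starting point $z$ and each $i\le t$, collect $M$ fresh excursions from $z$ under $\pi_i$. For $z=\circ$, simply run $\pi_i$. For $z=(u,a)$, run the guide of $u$ for $4KM$ episodes, play $a$ and switch to $\pi_i$ whenever $u$ is reached, and keep the first $M$ excursions. Abort if there are fewer.
3. For each $\pi\in\Pi$, replace the terms of (3) by empirical averages. Solve (4) backwards with these estimates, capping each value at $1$. This gives $\widehat W_\pi(\circ)$ and $\hat c(\pi)$.
4. If $\hat c(\pi)\le\varepsilon/2$ for all $\pi$, return $\widehat V^\pi=\widehat W_\pi(\circ)+\hat c(\pi)$ for all $\pi$. Otherwise, choose $\pi_{t+1}$ with $\hat c(\pi_{t+1})>\varepsilon/2$.

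**Theorem 2.** *For every class and every MDP, Algorithm 1 uses*
$$\widetilde O\big(K^{12}\,(d+\log(1/\delta))\big)$$
*episodes, with $K$ as in (6). With probability at least $1-\delta$, it returns estimates with $|\widehat V^\pi-V^\pi|\le\varepsilon$ for all $\pi\in\Pi$.*

Here $\widetilde O$ hides logarithms of $K$, $d$ and $\log(1/\delta)$. The parameters of the algorithm are determined by $\varepsilon$, $\delta$ and the known class. We have not optimized the exponent, and we make no claim about running time.

## 5. Characterization

Combining the two previous sections shows that Algorithm 1 is polynomially competitive with the best learner for each class. This holds even if that learner only has to handle realizable problems.

**Corollary 1.** *There is a universal constant $a$ such that, for every class and every $\varepsilon\in(0,1]$,*
$$N_{\rm real}(2\varepsilon)\le N_{\rm agn}(2\varepsilon)\le N_{\rm eval}(\varepsilon)\le\Big(\frac{2H}{\varepsilon}\Big(N_{\rm real}\Big(\frac{\varepsilon}{128\,CH^3}\Big)+1\Big)\Big)^{a}.$$

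**Corollary 2.** *Let $(\Pi_\lambda)_{\lambda\ge1}$ be any sequence of classes with horizons at most $\lambda$. The following are equivalent:*

1. *$N_{\rm real}(\varepsilon)$ is bounded by a polynomial in $\lambda$ and $1/\varepsilon$;*
2. *$N_{\rm agn}(\varepsilon)$ is bounded by such a polynomial;*
3. *$N_{\rm eval}(\varepsilon)$ is bounded by such a polynomial;*
4. *$d+C+I(\eta)$ is bounded by a polynomial in $\lambda$ and $1/\eta$.*

This is the counterpart, for online reinforcement learning, of the classical equivalence between realizable learning, agnostic learning, uniform convergence and bounded VC dimension.

Jia et al. (2023) phrased their question in terms of a single number attached to the class, whereas $I$ is a function of a scale. This difference is unavoidable.

**Proposition 2.** *Let $\Lambda=H\log(2|\Pi|)/\varepsilon$. There are no function $\kappa(\Pi)$ and constant $a$ such that, for all classes and all $\varepsilon\le1/4$,*
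$$N_{\rm agn}(\varepsilon)\le(\kappa(\Pi)\Lambda)^a\qquad\text{and}\qquad\kappa(\Pi)\le\big((N_{\rm agn}(\varepsilon)+1)\Lambda\big)^a .$$

The proof also illustrates how to bound the isolation number of a specific class from both sides.

## 6. Conclusion

We characterized the classes of deterministic policies that are polynomially learnable with online access. Beyond the Natarajan dimension and the spanning capacity, the only obstruction is a large family of disjoint corridors that isolate policies. Our upper and lower bounds are matched at accuracies that differ by a factor $O(CH^3)$. They therefore settle learnability with polynomial dependence on $1/\varepsilon$, but not learnability at one fixed accuracy. That question, the best exponents, and the case of stochastic policies are not addressed here.

## A. Further Related Work

The closest work is that of Jia et al. (2023). Their algorithm POPLER learns sunflower classes of small capacity. It cuts trajectories at reachable states and evaluates a Markov reward process for each policy. Recursion (4) is borrowed from them. In Algorithm 1, the counterparts of the core and the petals are found from data and need not exist for the class as a whole. Li (2025) suggested looking for such an MDP-dependent core. The lower bound in terms of $C$ and the block-free class of Appendix D also follow Jia et al.

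According to its abstract, the paper of Li et al. (2026) shows that the worst case over binary classes of at most $2^H$ policies is polynomial, at fixed accuracy, exactly when the capacity is polylogarithmic. It also gives a sufficient condition based on overlaps between policies, and learnable classes with no small sunflower. Those statements concern worst cases and sufficient conditions. We are not aware of an earlier combinatorial condition that is necessary and sufficient for each class, or of the equivalence of the three tasks. Krishnamurthy et al. (2025) study stronger forms of access to the environment.

Several of our tools are classical. Reusing trajectories across a class goes back to Kearns et al. (1999), and viewing an MDP as a random deterministic one to them and to Ng and Jordan (2000). Known states and optimism appear in Kearns and Singh (2002) and Brafman and Tennenholtz (2002). In tabular MDPs, Wang et al. (2020) run a new policy only when the stored data cannot simulate it.

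## B. Additional material for the realizable setting

In each lower bound, we draw a realizable MDP at random and consider a successful learner using $T=N_{\rm real}(\varepsilon)$ episodes. We run her output $\hat\pi$ as episode $T+1$. Total rewards are in $\{0,1\}$. Writing $V^*$ for the optimal value, the guarantee of the learner gives
$$\Pr[\text{episode $T+1$ is rewarded}]=\mathbb E\,V^{\hat\pi}\ \ge\ \tfrac34\,(\mathbb E\,V^*-\varepsilon).\tag{8}$$

**Proof of Proposition 1.** Take a deterministic MDP in which $\Pi$ reaches $C$ pairs of one layer, and put reward $1$ on a uniformly random one of them. Then $V^*=1$, and it is attained in $\Pi$. Until the first reward, the learner behaves as if all rewards were zero, and she tries one pair of that layer per episode. By (8), $(T+1)/C\ge9/16$.

Next, assume $d\ge1$ and take shattered states $s_1,\dots,s_d$ in one layer. Let the MDP enter a uniformly random one of them, regardless of the earlier actions. Reward the action $a_i^{y_i}$ at $s_i$, for independent fair bits $y_i$. Again $V^*=1$ is attained in $\Pi$. The state entered in episode $T+1$ has been seen before with probability at most $T/d$. Otherwise, the episode is rewarded with probability at most $1/2$. By (8), $1/2+T/(2d)\ge9/16$. $\square$

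**Proof of Lemma 1.** Let $e_{g+1},\dots,e_h$ be the edges of the path. The $k-h$ labels $b>h$ cut none of them. A label $b\le h$ cuts none of them if and only if both of the following hold:

- $e_i\notin E_i$ for all $b<i\le h$;
- $b=g$ or $e_b\in E_b$.

Exactly one label satisfies both. It is the last index $i$ with $e_i\in E_i$, or $g$ if there is none. $\square$

**Proof of Theorem 1.** In this proof, let $\eta=4H\varepsilon$ and $n=I(\eta)$. We must show that $n\le2(T+1)^2/\varepsilon$, so we may assume $n\ge2/\eta$. Take $\rho$ and $n$ corridors on a window $[g,k]$ as in Definition 1.

*The instances.* Some corridor is crossed by some policy. Remove that corridor, and use the states of the crossing path as *sinks*, one per layer of the window. There remain $m=n-1\ge n/2$ corridors. Their isolated masses sum to at least $\eta n-1\ge\eta m/2$.

Draw $\pi^*\sim\rho$ and independent uniform labels $b_1,\dots,b_m\in\{g,\dots,k\}$. Call corridor $j$ *active* if it $n$-isolates $\pi^*$. In an active corridor, let $(w_g,a_g,\dots,w_k,a_k)$ be the segment of $\pi^*$, and let $E_h$ consist of all edges into $w_h$ other than $(w_{h-1},a_{h-1})$. In an inactive corridor, let $E_h=\emptyset$. The MDP is defined as follows.

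- Every transition into a layer outside the window leads to a fixed state of that layer. If $g>1$, the initial state is fixed as well.
- Layer $g$ is entered at the root of a uniformly random remaining corridor.
- In corridor $j$, the edges not cut by rule (2) with label $b_j$ keep their destinations. All other transitions within the window lead to the next sink.
- The reward is $1$ at the pair $(w_k,a_k)$ of each active corridor with label $g$, and $0$ elsewhere.

This is a well-defined MDP because the corridors and the sinks are disjoint.

In an active corridor with label $g$, the only remaining edge into $w_h$ is $(w_{h-1},a_{h-1})$. Hence an episode is rewarded if and only if it enters such a corridor and traces the entire segment of $\pi^*$. In particular, $\pi^*$ is optimal, and
$$\mathbb E\,V^*\ge\frac{\eta/2}{k-g+1}\ge2\varepsilon .\tag{9}$$

*An ideal experiment.* Modify the interaction so that each of the $T+1$ episodes uses a fresh uniform label, and all rewards are zero. Suppose the learner has reached layer $h-1$ of her corridor without a cut. Given $\pi^*$, her internal randomness and her observations, the current label is uniform over the labels that leave her path uncut. By Lemma 1, there are $k-h+2$ of them, and any edge she takes next is cut by exactly one. If she plays a pair that is not an edge, she moves to the sink. Neither rule depends on $\pi^*$. Hence the whole transcript of the ideal experiment is independent of $\pi^*$.

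Call an episode a *hit* if it traces the segment of $\pi^*$ in an active corridor. A hit requires the traced segment $\sigma$ to satisfy both $\rho(\Pi[\sigma])\le1/n$ and $\pi^*\in\Pi[\sigma]$. By independence, each ideal episode is a hit with probability at most $1/n$.

*Coupling.* Use the same $\pi^*$, corridor choices and internal randomness in both experiments. Let $b_j$ be the label of the first ideal episode that enters corridor $j$, and draw the labels of unvisited corridors independently. This gives the real experiment its correct law.

If no corridor is entered twice and no ideal episode is a hit, the two transcripts coincide and no reward is collected. Therefore
$$\Pr[\text{episode $T+1$ is rewarded}]\le\frac{T(T+1)}{2m}+\frac{T+1}{n}\le\frac{(T+1)^2}{n}.$$
By (8) and (9), the left side is at least $3\varepsilon/4$. This proves the theorem. $\square$

## C. Additional material for the agnostic setting

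### C.1 Length of the list

**Proof of Lemma 2.** Suppose that $c_{t-1}(\pi_t)\ge\varepsilon/4$ for all $2\le t\le K$. Set $U_0=\emptyset$.

Draw a deterministic MDP $\omega$ by sampling the initial state and one successor of every state-action pair, independently, from the true MDP. Since the states are layered, the path of any policy in $\omega$ has its true law. Independently, draw $t$ uniformly from $[K]$, and let $\rho$ be the law of $\pi_t$. Define
$$\beta=\frac{\eta}{nH},\qquad B=\Big\{s:\ \mathbb E_{\pi\sim\rho}\,\mu^\pi(s)\ge\beta\Big\},\qquad L=\frac H\beta=\frac{32\,nCH^4}{\varepsilon}.$$
Then $|B|\le L$, $\ nCH^2\le L$ and $K\ge32L/\varepsilon$.

With probability at least $\varepsilon/4$, the path of $\pi_t$ in $\omega$ contains a nonempty segment $\sigma$ that avoids $U_{t-1}$ and is consistent with none of $\pi_1,\dots,\pi_{t-1}$. For $t=1$, the whole path is such a segment. We bound the probability of this event by distinguishing three cases.

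*Case 1: $\sigma$ meets $B$.* The path then visits $B\setminus U_{t-1}$. For each state $s$, at most one index $t$ satisfies both $s\notin U_{t-1}$ and $\mu^{\pi_t}(s)\ge2/K$. The probability of this case is therefore at most
$$\sum_{s\in B}\frac1K\sum_{t=1}^K\mu^{\pi_t}(s)\,1_{s\notin U_{t-1}}\le\frac{3L}{K}.$$

*Case 2: $\rho(\Pi[\sigma])>1/n$.* Fix $\omega$ and a window, and consider the distinct segments that members of $\Pi$ trace on it. They have at most $C$ different first states. Two of them with the same first state have disjoint sets $\Pi[\sigma]$, because $\omega$ is deterministic. Hence at most $Cn$ of them have mass greater than $1/n$.

Each such segment accounts for at most one value of $t$, namely the first index consistent with it. There are at most $H^2$ windows, so this case has probability at most $H^2Cn/K\le L/K$.

*Case 3: $\sigma$ avoids $B$ and $\rho(\Pi[\sigma])\le1/n$.* Fix a window $[g,k]$. Let $\mathcal E$ be the set of pairs $(\pi,\omega)$ whose segment on this window has these two properties. We claim that $\Pr[\mathcal E]<2C\eta$.

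Suppose otherwise. We construct $n$ disjoint corridors, each avoiding $B$, having at most $CH$ states, and $n$-isolating a set of policies of mass at least $\eta$. Assume that fewer than $n$ have been built, and let $F$ be the union of their states. Since $F$ avoids $B$, the random path meets $F$ with probability at most $nCH\beta=C\eta$. So there is an $\omega$ for which the policies $\pi$ that avoid $F$ and satisfy $(\pi,\omega)\in\mathcal E$ have $\rho$-mass at least $C\eta$.

These policies enter layer $g$ through at most $C$ states. A subset of mass at least $\eta$ therefore enters through the same state. The states and edges of their segments form a corridor with that root. It avoids $B\cup F$, has at most $C$ states per layer, and $n$-isolates every policy of the subset.

After $n$ steps we obtain $I(\eta)\ge n$, contrary to (6). This proves the claim. Summing over windows, Case 3 has probability at most $2CH^2\eta=\varepsilon/16$.

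Adding the three cases gives $\varepsilon/4\le4L/K+\varepsilon/16\le3\varepsilon/16$, a contradiction. $\square$

### C.2 Guarantee for Algorithm 1

We use two standard results.

*Natarajan's lemma* (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). A class of functions from $m\ge1$ points to $C$ labels, with Natarajan dimension at most $d$, has at most $(mC^2)^d$ members.

*The Vapnik–Chervonenkis inequality* (Devroye et al., 1996, Theorem 12.5). Suppose a family of events induces at most $G$ subsets on any $M$ points. On $M$ independent identically distributed samples, all its empirical frequencies are within $\alpha$ of the true probabilities, except with probability at most $8Ge^{-M\alpha^2/32}$.

**Proof of Theorem 2.**

*Number of episodes.* Each round adds at most $HK$ anchors. Hence $|U|\le HK^2$, and the number of starting points is at most $1+CHK^2\le K^3$. Each round uses at most $M+K^3\cdot K\cdot4KM$ episodes, so the total is at most $5K^6M$. Since $\alpha^{-2}\le3K^3$, condition (7) gives
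$$M=\widetilde O\big(K^3(dH+K^3+\log(1/\delta))\big)=\widetilde O\big(K^6(d+\log(1/\delta))\big).$$

*Concentration.* We condition on the history before each step.

In Step 1, the events "the episode visits $s$", for $s\in S$, induce at most $HM+1\le G(M)$ subsets. Except with probability $\delta/(3K^5)$, all visit frequencies are thus accurate to $\alpha\le1/(2K)$. In that case, every state with $\mu^{\pi_t}(s)\ge2/K$ is an anchor after this step, and each new anchor is reached by its guide with probability at least $1/(2K)$.

Consider a pair $(z,i)$ in Step 2. If $z=(u,a)$, the expected number of visits to $u$ is at least $2M$. By Chernoff's bound, there are fewer than $M$ with probability at most $e^{-M/4}\le\delta/(3K^5)$. By the Markov property, conditionally on which episodes reach $u$, the excursions are independent and have the required law.

Now consider the events
$$\{o(\sigma)=i,\ \pi\in\Pi[\sigma],\ v\in Y,\ R>x\},\qquad \pi\in\Pi,\quad Y\subseteq U\cup\{\mathrm{end}\},\quad x\in[-1,1].$$
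Any $M$ excursions contain at most $M$ non-anchor states per layer. We apply Natarajan's lemma in each layer, after numbering the elements of each $A(s)$. It shows that these events induce at most $(MC^2)^{dH}2^{K^3}(M+1)\le G(M)$ subsets. All their frequencies are therefore accurate to $\alpha$, except with probability $\delta/(3K^5)$.

There are at most $K(1+2K^4)\le3K^5$ failure events in all. We assume from now on that none occurs.

*Accuracy.* Taking $x=-1$, varying $Y$ and summing over $i$ gives
$$\sum_u|\hat p_\pi(z,u)-p_\pi(z,u)|\le2K\alpha .$$
Taking $Y=U\cup\{\mathrm{end}\}$ and integrating over $x\in[0,1]$ gives $|\hat r_\pi(z)-r_\pi(z)|\le K\alpha$.

The true values in (4) lie in $[0,1]$, so capping does not increase the error. The estimated values also lie in $[0,1]$. Therefore
$$|\widehat W_\pi(z)-W_\pi(z)|\le3K\alpha+\sum_u p_\pi(z,u)\,|\widehat W_\pi(u)-W_\pi(u)|,$$
and the same holds for $Q_\pi$. Since $\sum_u p_\pi(z,u)\le1$ and the recursion has depth at most $H+1$, both $\widehat W_\pi(\circ)$ and $\hat c(\pi)$ are accurate to $3(H+1)K\alpha\le\varepsilon/8$.

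*Termination and output.* If round $t$ does not return, then $c_t(\pi_{t+1})\ge\varepsilon/2-\varepsilon/8\ge\varepsilon/4$. By Lemma 2, the algorithm returns by round $K-1$. At that point, $c(\pi)\le5\varepsilon/8$ for every $\pi$. By (5),
$$|\widehat V^\pi-V^\pi|\le\frac{5\varepsilon}8+\frac{2\varepsilon}8\le\varepsilon.\qquad\square$$

## D. Additional material for the characterization

**Proof of Corollaries 1 and 2.** Let $\varepsilon'=\varepsilon/(128CH^3)$ and $N=N_{\rm real}(\varepsilon')+1$. The scale in (6) is $\eta=4H\varepsilon'$. Proposition 1 and Theorem 1 give
$$C\le2N,\qquad d\le8N,\qquad I(\eta)\le2N^2/\varepsilon'.$$
Substituting in Theorem 2 with $\delta=1/4$, and using (1), proves Corollary 1.

In Corollary 2, statement 4 implies statement 3 by Theorem 2. Statement 3 implies 2, and 2 implies 1, by (1). Statement 1 implies 4 by Proposition 1 and by Theorem 1 with $\varepsilon=\eta/(4H)$. $\square$

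**Proof of Proposition 2.** Suppose that $\kappa$ and $a$ exist, with $a\ge1$. Fix an integer $\ell>4a$ and let $H$ be large. Set $J=2^H$ and $p=J^{-1/\ell}$.

*The class.* There are sets $R_1,\dots,R_J\subseteq\{0,1\}^H$ such that:

- any $2\ell$ of them have at most $2\ell$ common elements;
- $\sum_j|R_j\setminus\{0\}|\ge pJ^2/2$.

To see this, put each word in each set independently with probability $p$. The first property fails with probability at most $J^{4\ell+1}p^{2\ell(2\ell+1)}=1/J$. The second holds with probability tending to $1$, by Chebyshev's inequality.

Let $S_h=[J]\times\{h\}$ and $A=\{0,1\}$, and call $j$ the *column* of the state $(j,h)$. For $w\in\{0,1\}^H$, let $\pi_w(j,h)=w_h$ if $w\in R_j$, and $\pi_w(j,h)=0$ otherwise. The class of these policies has $d\le\log_2|\Pi|\le H$.

*Capacity.* Fix a deterministic MDP, and follow $\pi_w$ up to layer $h$. Set $t_0'=0$. Let $t_i$ be the first layer after $t_{i-1}'$ at which the policy plays $1$, and let $j_i$ be the column there. Let $t_i'\le h$ be the last layer at which it plays $1$ in column $j_i$. Stop when no such $t_i\le h$ exists, or after $2\ell$ steps.

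The columns $j_i$ are distinct, and $w\in R_{j_i}$ for each $i$. The numbers $(t_i,t_i')$ determine these columns one after another, because the policy plays $1$ at $(j_{i-1},t_{i-1}')$ and then plays $0$ until layer $t_i$. For $i=1$, it plays $0$ from the initial state.

If there are fewer than $2\ell$ steps, these numbers determine the pair reached at layer $h$ in the same way. Otherwise, they leave at most $2\ell$ possibilities for $w$. Hence $C\le2\ell(H+1)^{4\ell}$.

*Coarse scales.* We use a counting argument in the style of Kővári et al. (1954). Take $\rho$ and $n\ge2/\eta$ corridors as in Definition 1. Delete the states that no policy reaches from the root. Each corridor then has at most $CH$ states, since it can be extended to a deterministic MDP. Each column meets at most $H$ corridors.

Say that a corridor *marks* a policy if it $n$-isolates it and the policy plays a $1$ there. The isolated policies that are not marked all trace the same segment, so their total mass is at most $1/n$. A random corridor thus marks a random policy with probability at least $\eta/2$. By Jensen's inequality, $2\ell$ independent random corridors all mark it with probability at least $(\eta/2)^{2\ell}$.

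On the other hand, two of these corridors share a column with probability at most $2\ell^2CH^2/n$. If no two do, at most $2\ell(CH)^{2\ell}$ policies are marked by all of them, and each marked policy has mass at most $1/n$. Comparing the two bounds gives
$$I(\eta)\le4\ell^2(2CH/\eta)^{2\ell}.$$
By Theorem 2 and (1), $N_{\rm agn}(1/4)\le H^{O(\ell^2)}$. Hence $\kappa(\Pi)$ is bounded by a polynomial in $H$, for our fixed $\ell$ and $a$.

*A fine scale.* Take the $J$ columns as corridors, with both actions leading to the next state of the column, and draw $w$ uniformly. Column $j$ $J$-isolates $\pi_w$ for every $w\in R_j\setminus\{0\}$, so $I(p/2)\ge J$. With $\varepsilon=p/(8H)$, Theorem 1 gives
$$N_{\rm agn}(\varepsilon)+1\ \ge\ \sqrt{\frac{pJ}{16H}}\ \ge\ \frac{2^{H/4}}{4\sqrt H}.$$
However, $(\kappa(\Pi)\Lambda)^a$ is at most $2^{aH/\ell}$ times a polynomial in $H$. Since $a/\ell<1/4$, this is a contradiction for large $H$. $\square$
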